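# Counterfactual Distributions under Accumulating Interference: Minimax Rates without Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernoulli trial on a network of large degree $d$ almost never treats a whole neighbourhood, so the outcome distribution under global treatment must be extrapolated. The RUMI estimator does this at polynomial cost when distribution functions are additive in the treatments. That property generally fails when spillovers accumulate.

We let each treated neighbour make an independent random contribution. The contributions are combined with an independent, unit-specific baseline by a known commutative, associative and monotone rule, such as a sum or a minimum. Their law is unknown and depends on which of $u$ unobserved types the receiving unit has. For fixed $u$, a fixed treatment probability and a known network with degrees in $[d-\sqrt d,d]$, we estimate the all-treated distribution function from $n$ units with expected uniform error $O(\sqrt{Dd^{2u-1}/n})$. Here $D$ is the largest number of outcomes that one unit can affect. No smoothness or moments are assumed, and the contribution laws need not be identified.

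The rate is minimax on disjoint cliques. For conditionally independent outcomes with common exposure-specific laws, the factor $D$ disappears, and the rate is minimax on every such network with $n\gtrsim D\sqrt d\log n$. In contrast, the all-control distribution can require exponentially many units.

**Keywords:** Interference, Counterfactual Distribution, Minimax Rate, Convolution, RCT

**Data and Code Availability.** The paper is theoretical and uses no data or code.

**Institutional Review Board (IRB).** No human subjects are involved.

## 1. Introduction

A decision to roll out a treatment often depends on quantiles and tail risks under full deployment. Under interference, a randomized trial does not display these quantities. If units are treated independently with probability $p$, a unit with $d$ neighbours experiences full deployment with probability $p^{d+1}$. Inverse probability weighting then needs a sample that is exponential in $d$.

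Shankar, Sinha and Fiterau (2024) avoid this cost with their estimator RUMI. They assume that the distribution function of an outcome is a sum of terms, one for each neighbour. In the applications that motivate their work, however, it is usually the contributions that combine, while the distribution functions do not add.

**(A) Shared resources.** Each treated patient adds a random workload to a ward. Workloads add, so their laws convolve.

**(B) Infection.** Each contact may transmit at a random time. The earliest time counts, so survival functions multiply.

**(C) Worst events.** Each exposure causes a complication of random severity. The largest counts, so distribution functions multiply.

In these models the outcome law generally has interactions of every order up to $d$. One could try to recover the law of a single contribution and then add the missing contributions. For sums this is deconvolution against an unknown baseline, which is unstable and may have several solutions.

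**Contributions.** We show that this recovery is unnecessary. All results concern Bernoulli trials with fixed $p$, a known network with comparable degrees, and a known combination rule.

- We give one condition that covers independent contributions with finitely many latent types, as well as the additive and motif models of RUMI (Proposition 1).
- Under this condition we estimate the entire all-treated distribution at a root-$n$ rate with polynomial dependence on $d$ (Theorems 1 and 2). With one type on an undirected network, the uniform error is $O(d/\sqrt n)$.
- We prove matching lower bounds, with no logarithmic gap: on cliques in the general model, and on every network in a homogeneous model (Theorem 3). One unknown contribution law costs the same as additivity. Each further type multiplies the required sample size by $d^2$.
- We show that the direction matters. In the same model, removing all contributions can be exponentially hard (Theorem 4).

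## 2. Preliminaries

### 2.1. Notation

**Network.** We analyse units $1,\dots,n$, which may be part of a larger trial. Unit $i$ has a known set $\mathcal N_i\not\ni i$ of $d_i$ neighbours. Put
$$\bar{\mathcal N}_i=\mathcal N_i\cup\{i\},\qquad d_*=\min_i d_i,\qquad D=\max_j\#\{i:j\in\bar{\mathcal N}_i\}.$$
On an undirected network of maximum degree $d$ we have $D\le d+1$.

We observe the treatments $\boldsymbol Z$ and the outcomes $Y_i=Y_i(\boldsymbol Z)$. Let $T_i$ be the number of *untreated* neighbours of $i$, and define
$$Q_t=\frac1n\sum_{i=1}^n\operatorname{Law}(Y_i\mid Z_i=1,\ T_i=t),\qquad 0\le t\le d_*.$$
The target is the all-treated distribution $F^1=Q_0$. Its all-control counterpart is $F^0$. We identify a measure with its distribution function.

**Outcomes.** Outcomes lie in a Borel set $\mathcal Y\subseteq[-\infty,\infty]$ with at least two points. This set carries a known Borel operation $\oplus$ that is commutative, associative and nondecreasing in each argument, and has an identity $e$. Examples are addition on $\mathbb R$, the minimum on $(0,\infty]$, the maximum on $[0,\infty)$ or $\{0,1\}$, and the capped sum $\min(x+y,1)$ on $[0,1]$.

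For finite signed measures, $\mu*\nu$ is the image of $\mu\otimes\nu$ under $\oplus$. We write $\mu^m$ for the $m$-fold convolution, with $\mu^0=\delta_e$. We use two norms: the total variation norm $|\mu|$, which is $1$ for a probability measure, and
$$\|\mu\|=\sup_{y\in[-\infty,\infty]}\big|\mu(\{x:x\le y\})\big|.$$
For a sequence of measures $x$, put $(\mathsf Sx)_t=x_{t+1}$ and $(K\mathsf Sx)_t=K*x_{t+1}$. All such operators commute.

### 2.2. Related Work

The closest work is Shankar et al. (2024). They apply the low-order weights of Cortez-Rodriguez et al. (2023) to outcome indicators and state a pointwise variance bound of order $d^3/n$ under additivity. Loomba and Eckles (2026) show that such weights estimate a Taylor polynomial of the policy curve. They are therefore generally biased in (A)–(C).

Wang et al. (2026) develop inference for quantiles of exposure-specific distributions such as $Q_t$, assuming exposure probabilities bounded away from zero. Jin et al. (2026) give uniform quantile bands under bounded degrees. Kandiros et al. (2026) develop a minimax theory for average effects in network experiments. Our target is a distribution at an exposure that, for large $d$, typically no unit receives.

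Independent additive components have long been used to identify distributional effects by deconvolution (Heckman et al., 1997; Bonhomme and Sauder, 2011). Gaillac and Gautier (2019) study the related inverse problem for random coefficients when regressors have limited variation. Our bounds need no smoothness because no component law has to be estimated consistently.

Several of our tools are borrowed. Describing sums of powers by a recurrence goes back to Prony, and bounds that need no separation of the roots are the subject of Turán (1984). Denoising with a fitted filter that reproduces the signal is an idea of Nemirovski, developed for scalar signals by Juditsky and Nemirovski (2009). We handle dependence with the inequality of Finner (1992). The lower bound uses moment matching, as in finite mixtures (Wu and Yang, 2020). The additional difficulties here are that the recurrence and the filter have unknown measures as coefficients, and that both must be learned from one dependent sample.

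## 3. CORE

We call the method CORE, for Convolution Recurrence Extrapolation.

### 3.1. Assumptions

Fix known integers $u,v\ge0$ and a known $\Gamma\ge1$. Put
$$r=u+v,\qquad \kappa=2u+v-1,$$
and assume $\kappa\ge1$. Positive constants $c,C$ depend only on $p,u,v,\Gamma$ and may change from line to line.

**Assumption 1 (order $(u,v)$).** *There are finite signed measures $K_1,\dots,K_u$, with $|K_a^m|\le\Gamma$ for $0\le m\le d$, such that*
$$\Big[(1-\mathsf S)^v\prod_{a=1}^u(1-K_a\mathsf S)\,Q\Big]_t=0,\qquad 0\le t\le d_*-r.\tag{A1}$$

The measures $K_a$ are unknown. We set $K_{u+1}=\dots=K_r=\delta_e$, so that the operator in (A1) is $\prod_{a\le r}(1-K_a\mathsf S)$. The assumption restricts only population averages.

We also assume the following.

- **(A2) Design.** The $Z_j$ are independent Bernoulli$(p)$ variables, with $0<p<1$.
- **(A3) Neighbourhood interference.** $Y_i(\boldsymbol z)$ is a function of $(z_j,\xi_j)_{j\in\bar{\mathcal N}_i}$. The shocks $\xi_j$ are mutually independent and independent of $\boldsymbol Z$. They may be vectors, or constants.
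- **(A4) Comparable degrees.** For an integer $d\ge1$, we have $d-\sqrt d\le d_i\le d$ for all $i\le n$.

**Proposition 1.** *Under A2–A4, Assumption 1 holds in each of the following models.*

*(a) Independent contributions: order $(u,0)$, with $\Gamma=1$. Each unit has an unobserved, possibly random type $a\in\{1,\dots,u\}$, and*
$$Y_i(\boldsymbol z)=B_i(z_i)\oplus\bigoplus_{j\in\mathcal N_i:\,z_j=1}X_{ij}.$$
*Given the type, the $X_{ij}$, $j\in\mathcal N_i$, are independent with law $K_a$ and are independent of the baseline $B_i$. The baseline laws are arbitrary and may differ between units.*

*(b) Additive and motif models: order $(0,\beta+1)$. The law of each $Y_i(\boldsymbol z)$ is a polynomial in $\boldsymbol z$ of degree at most $\beta$, where $\beta\ge1$. A population that mixes (a) and (b) has order $(u,\beta+1)$.*

*(c) Rare contributions in both arms: order $(u,0)$, with $\Gamma=\exp(4\lambda)$. This is as in (a), except that every neighbour contributes $X_{ij}(z_j)$, with law $A_{a,z_j}$. We require $A_{a,z}(\{e\})\ge1-\lambda/d$ and $d\ge4\lambda$. In this model the assumption also holds with the arms exchanged.*

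Contributions to different units may be dependent. For example, a sender may pass the same random amount to all its neighbours.

### 3.2. Method

Consider one type, so that $Q_t=K*Q_{t+1}$. For probability measures $P,G,\hat G$, commutativity gives
$$P*(\hat G^k-G^k)=P*(\hat G-G)*\sum_{l<k}\hat G^l*G^{k-1-l}.$$
Hence $\|P*(\hat G^k-G^k)\|\le k\|P*(\hat G-G)\|$. Any $\hat G$ that predicts one observed step also predicts $k$ steps, however far it is from $G$. The general form of this observation is as follows.

**Proposition 2.** *Let $M,s\ge1$, and let $|G_a^m|\le\Gamma$ for $a\le s$ and $0\le m\le M$. If $\prod_{a\le s}(1-G_a\mathsf S)x$ vanishes at $0,\dots,M-1$, then*
$$\|x_0\|\le s\Gamma\big(\Gamma(1+\Gamma)M\big)^{s-1}\max_{M\le m<M+s}\|x_m\|.$$

The trial populates about $\sqrt d$ levels $t$ near $(1-p)d$. We therefore take about $\sqrt d$ steps, each of length about $\sqrt d$.

Using only a few of the observed levels would lose a factor $d^{1/4}$. Simply averaging adjacent levels is not valid, because $Q_t$ and $Q_{t+1}$ can be at distance $1$. We use a small pilot sample to learn how to pool them.

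Let $\pi_{it}=\Pr(T_i=t)$. Draw pilot indicators $J_i\sim\text{Bernoulli}(q)$, independently of each other and of the trial, with $q=1/(D\sqrt d)$. Define
$$w_{it}=\frac{Z_i\,\mathbb I\{T_i=t\}}{p\,\pi_{it}},\qquad \hat Q_t=\frac1n\sum_iw_{it}\delta_{Y_i},\qquad \tilde Q_t=\frac1n\sum_i\frac{J_i}{q}w_{it}\delta_{Y_i}.$$
If $d<d_0:=((\kappa+r+2)/p)^2$, return $\hat Q_0$. Otherwise put
$$L=\lfloor\sqrt d\rfloor,\qquad M=\lceil(1-p)d/L\rceil,\qquad R=(1+\Gamma)^r-1,$$
and carry out three steps.

**Step 1: fit filters on the pilot.** For each $h=1,\dots,L$, choose signed measures $\hat A_{h1},\dots,\hat A_{hr}$ that minimize
$$\rho_h(A;\tilde Q)=\max_{M\le m<M+r}\Big\|\tilde Q_{mL}-\sum_{j=1}^rA_j*\tilde Q_{mL+jh}\Big\|\quad\text{subject to}\quad\sum_j|A_j|\le R.$$
If $u=0$, use $\hat A_{hj}=(-1)^{j+1}\binom rj\delta_e$ instead.

**Step 2: pool the full sample.** Put
$$\Phi=\frac1L\sum_{h=1}^L\sum_{j=1}^r\hat A_{hj}\mathsf S^{jh},\qquad \hat U_m=(\Phi\hat Q)_{mL}\quad(M\le m\le M+\kappa).$$

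**Step 3: fit a recurrence and extrapolate.** Let $G=(G_1,\dots,G_u)$ be signed measures with $|G_a^m|\le\Gamma$ for $m\le M$. Start from the $r$ values $x_m=\hat U_m$, $M+u\le m\le M+\kappa$. Define $x_{M+u-1},\dots,x_0$ in turn by
$$(1-\mathsf S)^v\prod_{a\le u}(1-G_a\mathsf S)\,x=0,$$
and call the result $x(G)$. Choose $\hat G$ to minimize $\max_{M\le m<M+u}\|x_m(G)-\hat U_m\|$. If $u=0$ there is nothing to choose. Return
$$\hat F^1_{\rm CORE}=x_0(\hat G).$$

Every minimization is to within $1/n$. Any measurable choice of near-minimizers will do, and universally measurable choices exist (Bertsekas and Shreve, 1978, Proposition 7.50).

**Theorem 1.** *Under A1–A4,*
$$\mathbb E\,\|\hat F^1_{\rm CORE}-F^1\|\le C\sqrt{\frac{D\,d^{\kappa}}{n}}.$$
*If A1 holds only for a sequence $Q^\circ$ of signed measures with $\max_t\|Q_t-Q^\circ_t\|\le\delta$, the bound increases by at most $Cd^{\kappa/2}\delta$.*

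The constant does not depend on $\oplus$, the baselines, the type frequencies or the separation between types.

**Self-Normalization.** The factor $D$ pays for dependence and for differences between units. It can be removed under one more condition.

- **(A5) Homogeneity.** Given $\boldsymbol Z$, the outcomes of treated units are independent, and $Y_i$ has law $Q_{T_i}$.

Split the treated units at each level $t$ into two halves by index. Replace $\tilde Q_t$ and $\hat Q_t$ by the empirical laws of the two halves. If some level used by the method has fewer than half its expected number of treated units, return $\delta_e$. Call this estimator $\hat F^1_{\rm SN}$.

**Theorem 2.** *There is a constant $C_1$ such that, under A1–A5, if $n\ge2$ and $n\ge C_1D\sqrt d\log n$, then*
$$\mathbb E\,\|\hat F^1_{\rm SN}-F^1\|\le C\sqrt{d^\kappa/n}.$$

**Remark 1.** A network with arbitrary degrees at most $d$ splits into $k=O(\sqrt d)$ strata that each satisfy A4. The models of Proposition 1(a,b) satisfy A1 in every stratum. Averaging the stratum estimates in proportion to size gives error at most $C\sqrt{kDd^\kappa/n}$, by Cauchy–Schwarz.

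### 3.3. The Cost of Latent Types and Interaction Effects

The exponent is $\kappa=2u-1$ for $u$ latent types and $\kappa=\beta$ for motifs of size $\beta$. Neither can be improved. Infima below range over all estimators.

**Theorem 3.** *Fix any $(\mathcal Y,\oplus)$ as in Section 2.1 and any $u,v,\Gamma,p$ as in Section 3.1.*

*(a) On every network satisfying A4, with the supremum over models satisfying A1–A5,*
$$\inf_{\hat F}\sup\mathbb E\|\hat F-F^1\|\ge c\min\big\{1,\sqrt{d^\kappa/n}\big\}.$$

*(b) If the $n$ units form disjoint cliques of size $D=d+1$, then with the supremum over models satisfying A1–A4,*
$$\inf_{\hat F}\sup\mathbb E\|\hat F-F^1\|\ge c\min\big\{1,\sqrt{Dd^\kappa/n}\big\}.$$

*For $v=0$, both bounds hold within the model of Proposition 1(a).*

A constant estimator has error at most $1$. Theorems 1–3 therefore determine the minimax risk up to constants in case (b), and in case (a) under the sample size condition of Theorem 2.

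In the model of Proposition 1(c), exchanging the arms gives the rate of Theorem 1 for $F^0$ as well. Some restriction of this kind is necessary.

**Theorem 4.** *Assume A2–A4. Consider the model of Proposition 1(a) on $(\mathbb R,+)$, with one type and with contributions that are nonzero with probability $\theta$. Then*
$$\inf_{\hat F}\sup\mathbb E\|\hat F-F^0\|\ge\tfrac12\big(1-n(1-p\theta)^{d-\sqrt d}\big).$$

For $\theta=1$, estimating $F^0$ needs exponentially many units in $d$. For $\theta=\lambda/d$ and $d\ge4$, it needs exponentially many in $\lambda$.

### 3.4. Inference and Risk Metrics

Under A1–A4, let $\eta$ be the bound of Theorem 1 divided by $\alpha$. By Markov's inequality, the band $\hat F^1_{\rm CORE}\pm\eta$ contains $F^1$ everywhere with probability at least $1-\alpha$. On that event two further bounds hold.

- **Quantiles.** For every $\tau\in(\eta,1-\eta)$, the estimate $\inf\{y:\hat F^1_{\rm CORE}(y)\ge\tau\}$ lies between the true quantiles of levels $\tau-\eta$ and $\tau+\eta$.
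- **CVaR.** If $F^1$ is supported on a known finite interval $[a,b]$, its lower-tail CVaR at level $\tau$ is $\max_{s\in[a,b]}\{s-\tau^{-1}\int_a^sF^1(y)\,dy\}$. The plug-in value has error at most $(b-a)\eta/\tau$.

## 4. Examples

We give two analytic examples and report no simulations.

**Infection.** Take $\mathcal Y=\{0,1\}$ with the maximum, and baseline $0$. Each of $d$ treated neighbours independently triggers the event with probability $\lambda/d$. RUMI weights the indicator of no event by $1+\sum_j(Z_j/p-1)$. Its expectation is
$$(1-p\lambda/d)^d-(1-p)\lambda(1-p\lambda/d)^{d-1}.$$
For $p=1/2$ and $\lambda=4$, this tends to $-\exp(-2)$ as $d\to\infty$, while the target tends to $\exp(-4)$. On an undirected network CORE has error $O(d/\sqrt n)$. The same rate holds for the whole distribution of the time of first infection, whatever the law of the transmission times.

**Workload.** Let $Y_i(\boldsymbol z)=b_i+c_iz_i+\sum_{j\in\mathcal N_i}V_jz_j$, with arbitrary fixed $b_i,c_i$ and i.i.d. sender strengths $V_j$. The outcomes are linear, but their distribution functions are generally not additive. On an undirected network satisfying A4, Theorem 1 gives error $O(d/\sqrt n)$. The constant is the same for discrete, singular and Cauchy strengths.

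## 5. Conclusion

Polynomial-cost estimation of the all-treated distribution does not require additive distribution functions. It suffices that independent contributions combine by a known commutative, associative and monotone rule, with a bounded number of latent types. A contribution law that fits the observed exposures then predicts full exposure, even when it is not the true law.

**Limitations and Ethical Implications.** The rule $\oplus$ and a bound on the number of types must be known. The method trusts A1 at exposures that the trial does not reach, so it would miss a capacity threshold located there. It should not be the sole evidence that a rollout is safe. We show that the factor $D$ is necessary only on cliques, and we do not show that the factor $k$ in Remark 1 is necessary. The constants are not optimized, so the bands are conservative. Step 1 is a convex problem, and so is Step 3 when $u=1$ and $\Gamma=1$. We claim no efficient algorithm in general.

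## Appendix A. Useful Lemmas

**Lemma 1.** *(i) We have $|\mu*\nu|\le|\mu|\,|\nu|$ and $\|\mu*\nu\|\le|\mu|\,\|\nu\|$.*

*(ii) If $Q^\circ$ satisfies A1 and $h\ge1$, then $\prod_{a\le r}(1-K_a^h\mathsf S^h)Q^\circ$ vanishes for $0\le t\le d_*-rh$.*

**Proof.** The first inequality is immediate. The norm $\|\nu\|$ equals the supremum of $|\nu(H)|$ over all lower sets $H\subseteq\mathcal Y$, since an open half-line is an increasing union of closed ones. By monotonicity, $H_x=\{y:x\oplus y\in H\}$ is a lower set. The second inequality now follows from $(\mu*\nu)(H)=\int\nu(H_x)\,\mu(dx)$.

For (ii), apply $\prod_a\sum_{l<h}K_a^l\mathsf S^l$ to (A1). ∎

**Lemma 2.** *Let $(\zeta_j)$ be finitely many independent random elements. Let $H_1,\dots,H_n$ be random nonnegative measures on $\mathcal Y$, where $H_i$ is a function of $(\zeta_j)_{j\in S_i}$ and each $j$ lies in at most $D$ of the sets $S_i$. Suppose $H_i(\mathcal Y)\le W$, and put $\mu=n^{-1}\sum_i\mathbb EH_i$ and $\omega=\mu(\mathcal Y)$. Then, for an absolute constant $C_0$,*
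$$\mathbb E\Big\|\frac1n\sum_iH_i-\mu\Big\|\le C_0\sqrt{DW\omega/n}.$$

**Proof.** Put $b=DW/n$. If $b\ge\omega$, the trivial bound $2\omega$ suffices. Assume $b<\omega$.

Finner's inequality states that $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^D)^{1/D}$ for nonnegative functions $f_i$ of $(\zeta_j)_{j\in S_i}$. For $g:\mathcal Y\to[0,1]$, let $\Delta(g)=n^{-1}\sum_i\int g\,dH_i-\int g\,d\mu$. Use Finner's inequality, the bound $\exp(x)\le1+x+x^2$ for $|x|\le1$, and $\operatorname{Var}\int g\,dH_i\le W\,\mathbb E\int g\,dH_i$. This gives
$$\log\mathbb E\exp(s\Delta(g))\le s^2b\int g\,d\mu,\qquad|s|\le1/b.\tag{1}$$
Hence, for $N$ functions with $\int g\,d\mu\le a$,
$$\mathbb E\max|\Delta(g)|\le\inf_{0<s\le1/b}\Big(\frac{\log2N}{s}+sab\Big)\le2\sqrt{ab\log2N}+2b\log2N.\tag{2}$$

Let $\upsilon$ be uniform on $[0,1]$. Put $g_0=0$ and
$$g_s(y)=\Pr\big(\mu(\{x<y\})+\upsilon\,\mu(\{y\})\le s\big),\qquad0<s\le\omega.$$
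These functions increase with $s$ and satisfy $\int g_s\,d\mu=s$. For a lower set $H$, we have $g_s\le\mathbb I_H$ if $s<\mu(H)$, and $\mathbb I_H\le g_s$ if $s>0$ and $s\ge\mu(H)$.

So each $\mathbb I_H$ lies between the functions at two consecutive points of the grid $s=k\omega2^{-\ell}$. The norm in the lemma is thus at most $\omega2^{-\ell}$ plus the largest $|\Delta(g_s)|$ on the grid.

Each grid function is a sum of dyadic increments, at most one from each level $l=0,\dots,\ell$. Level $l$ has $2^l$ increments, each with integral $\omega2^{-l}$. By (2), the expected norm is at most
$$\sum_{l=0}^\ell\Big(2\sqrt{\omega b\,2^{-l}(l+1)}+2b(l+1)\Big)+\omega2^{-\ell}.$$
With $\ell=\lceil\frac12\log_2(\omega/b)\rceil$, this is $O(\sqrt{\omega b})$. ∎

## Appendix B. Proofs

### Proof of Proposition 1

The factors in (A1) commute. It therefore suffices to write $Q$ as a sum of sequences, each annihilated by some of the factors.

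(a) Unit $i$ and type $a$ contribute a term $\mu_{ia}*K_a^{d_i-t}$, where $\mu_{ia}$ is a multiple of the conditional law of $B_i(1)$. This term is annihilated by $1-K_a\mathsf S$.

(b) Given $T_i=t$, a product of $s$ distinct neighbour treatments has mean $\binom{d_i-t}{s}/\binom{d_i}{s}$. So the term of each unit is a polynomial in $t$ of degree at most $\beta$, and $(1-\mathsf S)^{\beta+1}$ annihilates it.

(c) We have $|A_{a,0}-\delta_e|\le2\lambda/d\le1/2$. The Neumann series gives a convolution inverse with
$$|A_{a,0}^{-1}|\le(1-2\lambda/d)^{-1}\le\exp(4\lambda/d).$$
Take $K_a=A_{a,1}*A_{a,0}^{-1}$. Then $|K_a^m|\le\exp(4\lambda)$ for $m\le d$, and $1-K_a\mathsf S$ annihilates $\mu_{ia}*A_{a,0}^t*A_{a,1}^{d_i-t}$. The hypotheses are symmetric in the two arms. ∎

### Proof of Proposition 2

Let $\epsilon$ be the maximum in the statement. Put $y^{(a)}=\prod_{b\le a}(1-G_b\mathsf S)x$ and $N_a=\max_{m<M}\|y^{(a)}_m\|$, so that $N_s=0$.

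Iterating $y^{(a-1)}_m=G_a*y^{(a-1)}_{m+1}+y^{(a)}_m$ gives, for $m<M$,
$$y^{(a-1)}_m=G_a^{M-m}*y^{(a-1)}_M+\sum_{l=m}^{M-1}G_a^{l-m}*y^{(a)}_l.$$
By Lemma 1, $\|y^{(a-1)}_M\|\le(1+\Gamma)^{a-1}\epsilon$. Hence
$$N_{a-1}\le\Gamma(1+\Gamma)^{a-1}\epsilon+\Gamma MN_a.$$
It follows that $\|x_0\|\le N_0\le\Gamma\epsilon\sum_{a=0}^{s-1}(\Gamma(1+\Gamma)M)^a$. ∎

### Proof of Theorem 1

We prove the statement with $Q^\circ$ and $\delta$, which includes the exact case. Note that $\mathbb Ew_{it}=1$ and $\mathbb E\hat Q_t=Q_t$. Write $\zeta_j=(Z_j,\xi_j)$.

If $d<d_0$, then $w_{i0}\le C$ and Lemma 2 gives the result. Assume $d\ge d_0$.

The estimator uses levels in $\mathcal W=\{ML,\dots,(M+\kappa+r)L\}$. By the choice of $d_0$,
$$(M+\kappa+r)L\le(1-p)d+(\kappa+r+1)\sqrt d\le d-\sqrt d\le d_*.$$
Also $L\ge\sqrt d/2$, $M\le3\sqrt d$ and $d_i\ge d/2$. Every $t\in\mathcal W$ is within $C\sqrt d$ of $(1-p)d_i$. The de Moivre–Laplace local limit theorem therefore gives
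$$\pi_{it}\ge c/\sqrt d,\qquad w_{it}\le C\sqrt d\qquad(t\in\mathcal W).\tag{3}$$
We also use that every atom of a Binomial$(k,1-p)$ law has mass at most $C/\sqrt k$.

**1. Pilot error.** Let $t\in\mathcal W$. Lemma 2 and (3) give $\mathbb E\|\hat Q_t-Q_t\|\le C(D\sqrt d/n)^{1/2}$.

Given all the $\zeta_j$, the summands of $\tilde Q_t$ are independent, their masses are at most $C\sqrt d/q=CDd$, and $\tilde Q_t$ has mean $\hat Q_t$. Apply Lemma 2 conditionally, with $1$ in place of $D$. Then apply Jensen's inequality, using $\mathbb E\hat Q_t(\mathcal Y)=1$. Together these bounds give
$$\mathbb E\|\tilde Q_t-Q_t\|\le C\sqrt{Dd/n}.\tag{4}$$

**2. The effect of conditioning on the pilot.** Let $\mathcal C=\bigcup_{i:J_i=1}\bar{\mathcal N}_i$. Let $\mathcal G$ be generated by $J$ and $(\zeta_j)_{j\in\mathcal C}$. The filter $\Phi$ is determined by $\mathcal G$. Put $\bar Q_t=\mathbb E[\hat Q_t\mid\mathcal G]$. We claim that
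$$\mathbb E\|\bar Q_t-Q_t\|\le C\sqrt{D/n}\qquad(t\in\mathcal W).\tag{5}$$

Call unit $i$ *covered* if $\mathcal C$ contains more than half of $\mathcal N_i$, and let $\sigma$ be the fraction of covered units. Each $j$ lies in $\mathcal C$ with probability at most $qD=1/\sqrt d$. Markov's inequality gives $\mathbb E\sigma\le2/\sqrt d$.

Fix $J$. The measure $\bar H_i=\mathbb E[w_{it}\delta_{Y_i}\mid\mathcal G]$ is then a function of $(\zeta_j)_{j\in\bar{\mathcal N}_i\cap\mathcal C}$. Its expected mass is $1$, and the average of the $\bar H_i$ is $\bar Q_t$, which has mean $Q_t$.

If $i$ is not covered, then given $\mathcal G$ the count $T_i$ is a shifted binomial with at least $d/4$ trials. By (3), $\bar H_i(\mathcal Y)\le C$. If $i$ is covered, then $\bar H_i(\mathcal Y)\le C\sqrt d$.

Apply Lemma 2 to each of the two groups, setting the measures of the other group to zero. This gives
$$\mathbb E\big[\|\bar Q_t-Q_t\|\ \big|\ J\big]\le C\sqrt{D/n}+C\big(D\sqrt d\,\sigma/n\big)^{1/2}.$$
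Jensen's inequality now proves (5).

**3. Pooled error.** Put $U_m=(\Phi Q^\circ)_{mL}$ for $0\le m\le M+\kappa$, and
$$\epsilon=\max_{M\le m\le M+\kappa}\|\hat U_m-U_m\|.$$
Fix $m\in\{M,\dots,M+\kappa\}$. We have $\hat U_m=n^{-1}\sum_iH_i$, where
$$H_i=\frac1L\sum_{h,j}w_{i,mL+jh}\,\hat A_{hj}*\delta_{Y_i}.$$
For each $j$, at most one $h$ has a nonzero weight. Split each $\hat A_{hj}$ into its positive and negative parts. This writes $H_i$ as a difference of two nonnegative measures, each of mass at most $CrR\sqrt d/L\le C$.

Given $\mathcal G$, the filter is fixed and the remaining $\zeta_j$ are independent. Lemma 2, applied conditionally to both parts, gives
$$\mathbb E\|\hat U_m-(\Phi\bar Q)_{mL}\|\le C\sqrt{D/n}.$$
By Lemma 1,
$$\|(\Phi\bar Q)_{mL}-U_m\|\le\frac RL\sum_{h,j}\|\bar Q_{mL+jh}-Q^\circ_{mL+jh}\|.$$
Use (5) and sum over the $\kappa+1$ values of $m$ to get
$$\mathbb E\epsilon\le C\big(\sqrt{D/n}+\delta\big).\tag{6}$$

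**4. Extrapolation error.** The filter commutes with the operator in Lemma 1(ii). Taking $h=L$ there shows that
$$\Big[\prod_{a\le r}(1-K_a^L\mathsf S)\,U\Big]_m=0,\qquad0\le m\le M+u-1.\tag{7}$$
Here $\mathsf S$ shifts the index $m$, and every level involved is at most $(M+\kappa+r)L\le d_*$.

The choice $G_a=K_a^L$ is feasible in Step 3, because $ML\le d$. For this choice, $x(G)-U$ satisfies the recurrence (7), and its $r$ starting values have norm at most $\epsilon$. The coefficients of the recurrence have total variation norms summing to at most $R$. So $\|x_m(G)-U_m\|\le R^u\epsilon$ for $m\ge M$, and the objective in Step 3 is at most $(R^u+1)\epsilon$.

The fitted sequence $\hat x=x(\hat G)$ therefore satisfies
$$\max_{M\le m\le M+\kappa}\|\hat x_m-U_m\|\le(R^u+2)\epsilon+1/n.$$
Both $\hat x$ and $U$ are annihilated at $0,\dots,M-1$ by
$$(1-\mathsf S)^v\prod_{a\le u}(1-\hat G_a\mathsf S)(1-K_a^L\mathsf S).$$
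This operator has $\kappa+1$ factors. Proposition 2, applied to $\hat x-U$, yields
$$\|\hat x_0-U_0\|\le Cd^{\kappa/2}(\epsilon+1/n).\tag{8}$$

**5. Filter bias.** Define $A_h=(A_{hj})_{j\le r}$ by
$$\prod_{a\le r}(1-K_a^h\mathsf S^h)=1-\sum_jA_{hj}\mathsf S^{jh}.$$
If $u=0$, these are the filters used by the estimator, and Lemma 1(ii) gives $U_0=Q^\circ_0$.

Suppose $u\ge1$. By Lemma 1, $\sum_j|A_{hj}|\le R$ and $\rho_h(A_h;Q^\circ)=0$. Let $\eta_h$ be the largest value of $\|\tilde Q_t-Q^\circ_t\|$ over the levels appearing in $\rho_h$, of which there are at most $r(r+1)$. For every feasible $A$, the values $\rho_h(A;\tilde Q)$ and $\rho_h(A;Q^\circ)$ differ by at most $(1+R)\eta_h$. Hence
$$\rho_h(\hat A_h;Q^\circ)\le2(1+R)\eta_h+1/n.$$

Put $V_m=U_m-Q^\circ_{mL}$. Averaging over $h$ and using (4),
$$\mathbb E\max_{M\le m<M+r}\|V_m\|\le C\big(\sqrt{Dd/n}+\delta\big).$$
By (7) and Lemma 1(ii), $V$ is annihilated at $0,\dots,M-1$ by the operator in (7), which has only $r$ factors. Proposition 2 gives
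$$\mathbb E\|U_0-Q^\circ_0\|\le Cd^{(r-1)/2}\big(\sqrt{Dd/n}+\delta\big)\le Cd^{\kappa/2}\big(\sqrt{D/n}+\delta\big).\tag{9}$$
The last step uses $r\le\kappa$, which holds because $u\ge1$.

Combining (6), (8), (9) and $\|Q^\circ_0-F^1\|\le\delta$ proves the theorem. ∎

### Proof of Theorem 2

If $d<d_0$, put $\mathcal W=\{0\}$. Let $n_t$ be the number of treated units at level $t$. In both ranges of $d$, we have $\mathbb En_t\ge cn/\sqrt d$ for $t\in\mathcal W$.

Inequality (1) holds without the restriction $b<\omega$. Apply it with $H_i=Z_i\mathbb I\{T_i=t\}\delta_e$, $g=1$, $W=1$ and $s=-1/(4b)$. The Chernoff bound gives
$$\Pr(n_t<\mathbb En_t/2)\le\exp\big(-\mathbb En_t/(16D)\big).$$
For $C_1$ large, this is at most $n^{-3}$, and $\mathbb En_t\ge4$. There are at most $C\sqrt d\le Cn$ levels. So the estimator returns $\delta_e$ with probability at most $C/n^2$, and its error is then at most $1$.

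Condition on any other value of $\boldsymbol Z$. By A5, the halves are independent i.i.d. samples from the laws $Q_t$, each of size at least $cn/\sqrt d$. Lemma 2 for independent summands shows that each empirical law has expected error at most $Cd^{1/4}/\sqrt n$. This settles the case $d<d_0$. For $d\ge d_0$, it gives (4) with $1$ in place of $D$.

Now condition also on the first halves, which fixes $\Phi$. Then $\hat U_m$ has mean $U_m$. It has the form used in part 3 of the previous proof, with independent summands and weights at most $C\sqrt d$. So Lemma 2 gives $\mathbb E\epsilon\le C/\sqrt n$. Parts 4 and 5 apply unchanged, with $1$ in place of $D$ and $\delta=0$. ∎

### Proof of Theorem 3

**Reduction to counts.** Pick $y_*\ne e$ in $\mathcal Y$. Map a count $k\ge0$ to the $k$-fold combination $y_*\oplus\dots\oplus y_*$. This map carries ordinary convolution to $*$, so it preserves A1 and the model of Proposition 1(a).

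By monotonicity, the images of all positive counts lie strictly on one side of $e$. The distance between two image laws is thus at least the difference between their probabilities of count $0$. It suffices to construct two models for counts that are hard to distinguish and differ in this probability.

**A divided difference.** Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/(4u+4)$ is a small constant. Take the nodes $\theta_a=a/(2u)$ and $\theta_a'=\theta_a+\varepsilon$ for $a=1,\dots,u$, together with the node $0$ repeated $v$ times. The divided difference on these $\kappa+1$ nodes has the form
$$\mathcal Dg=\sum_{a\le u}\big(\alpha_a'g(\theta_a')-\alpha_ag(\theta_a)\big)+\sum_{l<v}\gamma_l\,g^{(l)}(0).$$

The coefficient at a simple node is the reciprocal of the product of its differences from the other nodes. An even number of nodes exceed $\theta'_a$, and an odd number exceed $\theta_a$. In each product one difference has size $\varepsilon$, and the others are bounded away from zero. Hence $\varepsilon\alpha_a$ and $\varepsilon\alpha_a'$ lie in $[c,C]$.

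The $\gamma_l$ are fixed multiples of Taylor coefficients at $0$ of $\prod_a[(\theta-\theta_a)(\theta-\theta'_a)]^{-1}$, so they are bounded by $C$ in absolute value. By the mean value theorem for divided differences, every smooth real $g$ satisfies
$$\mathcal Dg=g^{(\kappa)}(\theta)/\kappa!\quad\text{for some }\theta\in[0,1].\tag{10}$$

**Two families of laws.** Let $P_\lambda$ be the Poisson mass function. Since $\partial_\lambda P_\lambda(k)=P_\lambda(k-1)-P_\lambda(k)$,
$$|\partial_\lambda^lP_\lambda(k)|\le2^l(k+1)^l3^k/k!\qquad(1\le\lambda\le3).\tag{11}$$
For $x\in[-1,1]$, put $g_x(\theta)=P_{2+\theta x}$ and
$$f_x=\chi\Big(\sum_a\varepsilon\alpha_a\,g_x(\theta_a)+\mathbb I\{v\ge1\}P_4\Big),\qquad f'_x=f_x+\chi\varepsilon\,\mathcal Dg_x.$$
The constant $\chi\in[c,C]$ gives $f_x$ mass $1$. Expanding,
$$f'_x=\chi\Big(\sum_a\varepsilon\alpha'_a\,g_x(\theta'_a)+\mathbb I\{v\ge1\}P_4+\varepsilon\sum_{l<v}\gamma_lx^l\,\partial^l_\lambda P_\lambda\big|_{\lambda=2}\Big).$$
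By (11), $P_4$ dominates the last term when $\varepsilon_0$ is small, so $f_x'\ge0$. Also $f'_x$ has mass $1$, because $\mathcal D$ annihilates constants.

We have $f_x(k)\ge c/k!$. From (10) and (11),
$$\mathrm{KL}(f'_x,f_x)\le\sum_k\frac{(f'_x(k)-f_x(k))^2}{f_x(k)}\le C\varepsilon^2x^{2\kappa}.\tag{12}$$
Since $P_\lambda(0)=\exp(-\lambda)$, (10) also gives
$$|f'_{1-p}(0)-f_{1-p}(0)|\ge c\varepsilon.\tag{13}$$

Put $x(t)=1-p-t/(d+1)$ for $0\le t\le d+1$. Then
$$g_{x(t)}(\theta)=P_{\theta/(d+1)}*g_{x(t+1)}(\theta).$$
The other terms of $f_{x(t)}$ and $f'_{x(t)}$ are polynomials in $t$ of degree below $v$. Both sequences therefore satisfy A1 with $\Gamma=1$. By (13), their targets at $t=0$ are at least $c\varepsilon$ apart.

Finally, let $T$ be Binomial$(k,1-p)$ with $d-\sqrt d\le k\le d+1$. Hoeffding's inequality gives
$$\mathbb E\,x(T)^{2\kappa}\le Cd^{-\kappa}.\tag{14}$$

**Part (a).** Given $\boldsymbol Z$, draw the outcomes independently. Use the laws $f_{x(T_i)}$ in one model and $f'_{x(T_i)}$ in the other. Both models satisfy A1–A5.

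By (12) and (14), the divergence between the two laws of the data is at most $Cn\varepsilon^2d^{-\kappa}$. Take $\varepsilon=\min\{\varepsilon_0,c\sqrt{d^\kappa/n}\}$ with $c$ small. Pinsker's inequality bounds the total variation distance $\mathrm{TV}\in[0,1]$ between these laws by $1/2$.

For two models with targets $F$ and $F'$, Le Cam's two-point bound says that every estimator has maximum risk at least
$$\tfrac12\|F-F'\|(1-\mathrm{TV}).\tag{15}$$
This proves (a).

**Part (b).** Give all members of a clique one common outcome. Its law is $f_{x(T)}$ or $f'_{x(T)}$, where $T$ counts the untreated members, and cliques are independent. The outcome can be generated from the shocks of the clique, so A3 holds. For a treated unit $T=T_i$, so A1 holds. Now repeat the argument of (a) with $n/(d+1)$ in place of $n$.

**The case $v=0$.** Draw type $a$ with probability $\chi\varepsilon\alpha_a$. Let each treated neighbour contribute a Poisson count with mean $\theta_a/(d+1)$, and let the baseline be Poisson with mean $2+\theta_ax(d_i)$. This realizes the first model of (a) in the form of Proposition 1(a).

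For (b), draw one type per clique, one contribution per member, and a common baseline with mean $2+\theta_ax(d+1)$. Count each unit's own contribution as part of $B_i(z_i)$. The primed models are realized in the same way. ∎

### Proof of Theorem 4

Let all the $X_{ij}$ be independent. Each is uniform on $[0,1]$ with probability $\theta$, and zero otherwise. Compare the models with $B_i\equiv0$ and $B_i\equiv\varepsilon$. Their all-control laws are $\delta_0$ and $\delta_\varepsilon$, which are at distance $1$.

Condition on $\boldsymbol Z$ and on which contributions are nonzero. The outcomes are then independent. If unit $i$ receives a nonzero contribution, its outcome has an independent uniform summand. Its two laws are then within total variation distance $\varepsilon$.

The probability that some unit receives no nonzero contribution is at most $n(1-p\theta)^{d-\sqrt d}$. Hence
$$\mathrm{TV}\le n(1-p\theta)^{d-\sqrt d}+n\varepsilon.$$
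Apply (15) and let $\varepsilon\downarrow0$. ∎
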